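\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{myprop}[mythm]{Proposition}
\newtheorem{mylem}[mythm]{Lemma}
\newtheorem{mycor}[mythm]{Corollary}
\newtheorem{myasmp}[mythm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\uo}{u_{\mathrm{opt}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\title{A sharp transition from convexity to universality for the control
functional in importance sampling of It\^o diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the control functional whose minimiser gives the zero-variance
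importance sampling measure for an overdamped Langevin diffusion, stopped on
leaving a bounded $C^{2,\alpha}$ domain in $\R^d$. Lie (arXiv:1603.05900)
asserted that this functional is strictly convex in the feedback control, given
H\"older regularity of the data and a lower bound on the terminal cost. We show
that for such data it is never convex on the whole space, and we determine what
holds instead. The \emph{gap} of a bounded feedback control is the relative
entropy of its path law with respect to the optimal one, maximised over starting
points. There is an explicit absolute constant $c_*\approx 0.055$ such that, in
every dimension, the controls with gap less than $c_*$ form a convex set on which
the functional is strictly convex. For $d\ge2$ and any $c>c_*$, the functional is
universal on the controls with gap less than $c$: up to a positive factor and an
additive constant, its restrictions to affine families of gradient controls
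approximate every smooth function on a ball, together with any number of
derivatives. This holds for every choice of the data and the starting point. If
also the optimal control is not identically zero, then a suitable span of two
gradient fields contains any prescribed number of local minimisers with gap less
than $c$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many quantities of interest in molecular dynamics, such as exit rates and free
energy differences, are determined by trajectories that a direct simulation
seldom produces. Importance sampling applies a force that makes these
trajectories typical, and compensates with a likelihood ratio. The search for a
good force can be posed as a stochastic optimal control problem
\cite{DW,HS}; see \cite{Du,HJ} for recent developments.

Hartmann and Sch\"utte \cite{HS} proposed to solve this problem by gradient
descent over the span of finitely many gradient fields. In order to justify the
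method, Lie \cite{Lie16} asked whether the control functional is convex. The main
result of that paper \cite[Theorem 3.14]{Lie16} asserts strict convexity on the
whole space of $C^{1,\alpha}$ feedback controls, and uniqueness of the critical
point in each finite-dimensional subspace is deduced from it
\cite[Theorem 4.4]{Lie16}. Both assertions are false. A term is missing from the
formula for the second variation, as we explain in \S\ref{ssec:second}.

In this article we find the exact level up to which the assertions are true, and
we describe the functional beyond that level. Let $\cS(c)$ be the set of bounded
feedback controls whose excess cost, measured as a relative entropy, is less than
$c$ from every starting point. Under Assumption \ref{asmp} we prove the following
dichotomy, in which the constant $c_*\approx0.055$ is given by
\eqref{eq:cstar} and does not depend on the dimension, the domain, the
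potential, the temperature or the costs.
\begin{itemize}
\item If $c\le c_*$, then $\cS(c)$ is convex and the control functional is
strictly convex on it (Theorem \ref{thm:convex}).
\item If $c>c_*$ and $d\ge2$, then every smooth function on a ball in $\R^n$ can
be approximated with any number of derivatives, up to a positive factor and an
additive constant, by the restriction of the control functional to an affine
family of gradient controls in $\cS(c)$ (Theorem \ref{thm:universal}).
\end{itemize}
The second statement holds for each fixed control problem; only the basis
functions are chosen. For the linear subspaces used in \cite{HS} we deduce that
there is at most one critical point in $\cS(c_*)$, whereas for $c>c_*$, $d\ge2$
and a nonzero optimal control, two basis functions can produce arbitrarily many
local minimisers in $\cS(c)$ (Theorem \ref{thm:subspace}). For $d=1$ we prove
convexity on $\cS(c_*)$ and the failure of global convexity, but we do not
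identify the critical level.

It is known that control objectives need not be convex in the feedback, already
for linear-quadratic problems \cite{FGKM,GRZ}. For stopped diffusions, Lie later
proposed an example of nonconvexity of the relative entropy
\cite[Example 4.7]{Lie21}, while again asserting strict convexity of the full
objective \cite[Theorem 4.10]{Lie21}. Convexity does hold when the unknown is the
occupation measure \cite{FV} or the law of the path; the second point of view is
developed on a finite horizon by Bai, Chaintron, Ren and Wang \cite{BCRW}. There
are also convergence results for gradient and mirror flows in function space that
do not use convexity \cite{SSZ,ZL}. These results do not describe the restriction
to a finite-dimensional space of controls, since the corresponding laws do not in
general form a convex set.

Our analysis borrows three ideas. First, the constant $c_*$ is found by the
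Bellman function method of Burkholder \cite{Bu} and of Nazarov, Treil and Volberg
\cite{NTV}, which we use in both directions. Second, we realise control problems
on binary trees by means of boundary functions that oscillate on widely separated
scales. Transference of this kind goes back to Bourgain \cite{Bo}, and versions
that preserve BMO or Muckenhoupt characteristics appear in \cite{KT,SZ}. Here the
oscillating function enters the drift, so we have to compute how it changes the
exit law. Third, our density argument follows the proofs of universal
approximation by ridge functions \cite{Cy,LLPS}, with a cone in place of a linear
span. For a cone, the derivatives of each order must take both signs. This turns
out to be possible at every level $c>0$ for all orders except the second, which
is why there is a single transition.

\section{Overview}\label{sec:overview}

Fix $\varepsilon,\sigma>0$. The following holds throughout.

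\begin{myasmp}\label{asmp}
For some $0<\alpha<1$, the set $\Omega\subset\R^d$ is a bounded, connected, open
set of class $C^{2,\alpha}$, and $V\in C^{1,\alpha}(\Ob)$,
$0\le\kappa_r\in C^\alpha(\Ob)$, $\kappa_t\in C^{2,\alpha}(\Ob)$.
\end{myasmp}

For a feedback control $u\in\cU:=L^\infty(\Omega;\R^d)$, let $E^{u,x}$ denote
expectation for the weak solution of
\[
 dX_t=(u-\nabla V)(X_t)\,dt+\sqrt{2\varepsilon}\,dB_t,\qquad X_0=x,
\]
up to its first exit time $\tau$ from $\Omega$. In integrals with respect to time
we omit the argument $X_t$.

\subsection{Importance sampling and the control functional}

Define the work, the free energy and the control functional by
\begin{gather*}
 W:=\int_0^\tau\kappa_r\,dt+\kappa_t(X_\tau),\qquad
 F(\sigma,x):=-\sigma^{-1}\log E^{0,x}[e^{-\sigma W}],\\
 \phi^{\sigma,x}(u):=E^{u,x}\Big[W+\frac1{4\varepsilon\sigma}
 \int_0^\tau|u|^2dt\Big].
\end{gather*}
By the Feynman--Kac formula and \cite[Theorem 6.14]{GT}, the function
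$F=F(\sigma,\cdot)$ belongs to $C^{2,\alpha}(\Ob)$, equals $\kappa_t$ on
$\partial\Omega$, and solves
\begin{equation}\label{eq:hjb}
 \varepsilon\Delta F-\nabla V\cdot\nabla F-\varepsilon\sigma|\nabla F|^2
 +\kappa_r=0 .
\end{equation}
The minimum of $\phi^{\sigma,x}$ is $F(\sigma,x)$. It is attained at
$\uo:=-2\varepsilon\sigma\nabla F$, which is also the zero-variance control for
the estimation of $E^{0,x}[e^{-\sigma W}]$; see \cite{HS}. We define the
\emph{gap} of a control, and its sublevel sets, by
\[
 G(u):=\max_{y\in\Ob}\,\sigma\big(\phi^{\sigma,y}(u)-F(\sigma,y)\big),\qquad
 \cS(c):=\{u\in\cU: G(u)<c\}.
\]
As in \cite{Lie16}, perturbations are measured by
$\|\varphi\|_{u,x}^2:=(2\varepsilon)^{-1}E^{u,x}\int_0^\tau|\varphi|^2dt$.

If we multiply time by $2\varepsilon$ and divide $V,\kappa_r,u,\varphi$ by
$2\varepsilon$, then $\phi^{\sigma,x}$, $F$, $G$ and $\|\varphi\|_{u,x}$ do not
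change. From now on we therefore take $2\varepsilon=1$.

\subsection{The associated elliptic problems}

We write $u=\uo+w$ and set
\[
 L_w:=\tfrac12\Delta+(\uo-\nabla V+w)\cdot\nabla,\qquad
 v[w](y):=\sigma\big(\phi^{\sigma,y}(\uo+w)-F(\sigma,y)\big).
\]
The law of the diffusion with generator $L_w$ started at $y$ is $\PP^w_y$, and
the expectation is $\EE^w_y$. Thus $\PP^0_y$ is the optimal law. Fix $p>d+1$, so
that $W^{2,p}(\Omega)\subset C^1(\Ob)$. We use the following standard facts.

\begin{myprop}\label{prop:std}
Let $w\in\cU$.
\begin{enumerate}
\item[(i)] The operator $L_w:W^{2,p}\cap W^{1,p}_0\to L^p$ is an isomorphism, and
It\^o's formula holds for functions in $W^{2,p}$. For bounded $f$ we have
$(-L_w)^{-1}f(y)=\EE^w_y\int_0^\tau f\,dt$. This is positive in $\Omega$ if
$f\ge0$ and $f$ is not almost everywhere zero.
\item[(ii)] For $g\in C(\partial\Omega)$, the function $\EE^w_y[g(X_\tau)]$ is the
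unique solution in $W^{2,p}_{\mathrm{loc}}\cap C(\Ob)$ of $L_wf=0$ with boundary
values $g$. It belongs to $C^{2,\alpha}(\Ob)$ if $w=0$ and $g$ is the restriction
of a function in $C^{2,\alpha}(\Ob)$. The exit laws from any two points of
$\Omega$ are mutually absolutely continuous.
\item[(iii)] (Interior estimate.) If $L_{w_k}f_k=0$, where $f_k$ and $w_k$ are
locally bounded uniformly in $k$, then $(f_k)$ is bounded in
$W^{2,p}_{\mathrm{loc}}$ and precompact in $C^1_{\mathrm{loc}}$.
\item[(iv)] There is $\lambda>0$ with $\sup_y\EE^w_y[e^{\lambda\tau}]<\infty$.
\end{enumerate}
\end{myprop}
\begin{proof}
For (i), see \cite[Theorems 9.6 and 9.15]{GT} and \cite[Section 2.10]{Kr}. For
(ii), see \cite[Corollary 9.18 and Theorem 6.14]{GT} and Harnack's inequality
\cite[Corollary 8.21]{GT}. For (iii), see \cite[Theorem 9.11]{GT}. Finally,
$\sup_y\EE^w_y[\tau]<\infty$ by (i), and the Markov property gives (iv).
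\end{proof}

\begin{mylem}\label{lem:gap}
We have $v[w]=(-L_w)^{-1}(\frac12|w|^2)$. The map $w\mapsto v[w]$ is infinitely
differentiable from $\cU$ to $W^{2,p}$. In particular, $G$ is continuous on $\cU$.
\end{mylem}
\begin{proof}
By \eqref{eq:hjb}, $L_wF+\kappa_r+|u|^2/(2\sigma)=|w|^2/(2\sigma)$ for
$u=\uo+w$. It\^o's formula gives the first claim. The second holds because
$w\mapsto L_w$ is a continuous affine map whose values are isomorphisms.
\end{proof}

By Girsanov's theorem, $v[w](y)$ is the relative entropy of $\PP^w_y$ with
respect to $\PP^0_y$. The number $2G(u)$ is the squared BMO norm of
$\int w\cdot dB$ under the controlled law, in the sense of \cite{Ka}.

\section{Variational analysis below the critical level}\label{sec:convex}

We first compute the second variation. We then define $c_*$ through a
differential inequality, whose solutions bound the second variation from below. A
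deformation argument turns this pointwise bound into convexity of the set
$\cS(c_*)$, which gives Theorem \ref{thm:convex}.

\subsection{Second variation of the control functional}\label{ssec:second}

Let $\Phi^{\sigma,x}(u;\varphi,\varphi)$ be the second derivative of
$\delta\mapsto\phi^{\sigma,x}(u+\delta\varphi)$ at $0$, and let
$M^\varphi_t:=\int_0^t\varphi\cdot dB$.

\begin{mylem}\label{lem:second}
For $u=\uo+w\in\cU$ and $\varphi\in\cU$,
\begin{equation}\label{eq:second}
 \sigma\Phi^{\sigma,x}(u;\varphi,\varphi)
 =\EE^w_x\int_0^\tau\Big(|\varphi|^2
 +2M^\varphi_t\,\varphi\cdot(w+\nabla v[w])\Big)dt .
\end{equation}
\end{mylem}
\begin{proof}
Let $\dot v,\ddot v$ be the first two derivatives of $v[w+\delta\varphi]$ at
$\delta=0$. They vanish on $\partial\Omega$, and Lemma \ref{lem:gap} gives
\[
 L_w\dot v=-\varphi\cdot(w+\nabla v[w]),\qquad
 L_w\ddot v=-|\varphi|^2-2\varphi\cdot\nabla\dot v .
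\]
Hence $\ddot v(x)=\EE^w_x\int_0^\tau(|\varphi|^2+2\varphi\cdot\nabla\dot v)dt$.
The process $M^\varphi_t\dot v(X_t)$ vanishes at times $0$ and $\tau$, and its
drift is $\varphi\cdot\nabla\dot v-M_t^\varphi\,\varphi\cdot(w+\nabla v[w])$. Its
martingale part is bounded in $L^2$ by Proposition \ref{prop:std}(iv). The
expected integral of the drift is therefore zero, which proves
\eqref{eq:second}.
\end{proof}

\paragraph{Remark on the formula in \cite{Lie16}.}
Let $K:=W+(2\sigma)^{-1}\langle M^u\rangle_\tau$. Then
$K=\phi^{\sigma,x}(u)+\int_0^\tau\nabla_y\phi^{\sigma,y}(u)\cdot dB$ and
$w+\nabla v[w]=u+\sigma\nabla_y\phi^{\sigma,y}(u)$. By the It\^o isometry,
\eqref{eq:second} is equivalent to
\[
 \Phi^{\sigma,x}(u;\varphi,\varphi)=E^{u,x}\Big[
 K\big((M^\varphi_\tau)^2-\langle M^\varphi\rangle_\tau\big)
 +\sigma^{-1}\big(\langle M^\varphi\rangle_\tau
 +2M^\varphi_\tau\langle M^u,M^\varphi\rangle_\tau\big)\Big].
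\]
The formula used to prove \cite[Theorem 3.14]{Lie16} lacks the term
$-K\langle M^\varphi\rangle_\tau$, which arises because $B$ changes with the
measure. A term of the same kind is absent from \cite[Lemma 3.7]{Lie21}. Note
also that the hypothesis $\kappa_t\ge\sigma^{-1}$ of \cite{Lie16} cannot affect
convexity, since adding a constant to $\kappa_t$ adds the same constant to
$\phi^{\sigma,x}$.

\subsection{The critical level}

Consider the following condition on a $C^2$ function $h$ of one variable:
\begin{equation}\label{eq:bellman}
 h\ge0,\qquad 1-h+2z_1+2(1-h')z_2+\tfrac12h'z_1^2-\tfrac12h''z_2^2\ge0
 \quad\text{for all }z_1,z_2\in\R .
\end{equation}
We define $c_*$ to be the supremum of the lengths of the compact intervals on
which \eqref{eq:bellman} has a solution. For $0<t\le T$ put
\[
 D_T(t):=\int_t^T\frac{4r^2}{(1+r^2)^2}\,e^{(r^2-t^2)/2}\,dr,\qquad
 q_T(t):=\frac{2t^2}{1+t^2}+\frac{D_T(t)}t .
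\]

\begin{mylem}\label{lem:cstar}
Every solution of \eqref{eq:bellman} satisfies $h'\ge2$. Moreover
$0<c_*\le\frac14$, and
\begin{equation}\label{eq:cstar}
 c_*=\sup\Big\{\int_{t_0}^TD_T(t)\,dt\ :\ 0<t_0<T,\ q_T(t_0)\le1\Big\}.
\end{equation}
\end{mylem}
\begin{proof}
Let $h(s)$ be a solution and $q:=1-h\le1$. Taking $z_2=0$ shows that $h'>0$ and
$q\ge2/h'$. Hence $h'\ge2$, and the length of the interval is
$\int|dq|/h'\le\int_0^1(q/2)\,dq=\frac14$. Since $h'\neq1$, we must have $h''<0$.
Minimising over $z_1,z_2$, we see that the second inequality in
\eqref{eq:bellman} says
\[
 q\ge\frac2{h'}+\frac{2(h'-1)^2}{|h''|}.
\]
Take $t:=(h'-1)^{-1/2}$, which has a positive derivative, as the independent
variable. With a dot denoting $d/dt$, we obtain
\begin{equation}\label{eq:reduced}
 \dot q=-(1+t^{-2})\,\dot s,\qquad
 0<\dot s\le t\Big(q-\frac{2t^2}{1+t^2}\Big).
\end{equation}
Differentiation gives $\dot q_T=-(1+t^{-2})D_T=2t-(t+t^{-1})q_T$. So $q_T$
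decreases from $\infty$ to $2T^2/(1+T^2)$ on $(0,T]$, and the choice $q=q_T$,
$\dot s=D_T$ satisfies \eqref{eq:reduced} with equality. If $q_T(t_0)\le1$, this
choice defines a solution of \eqref{eq:bellman} for $t\in[t_0,T)$. This proves
that $c_*$ is at least the supremum in \eqref{eq:cstar}. The supremum is
positive, as one sees by taking $T<1$ and $t_0$ near $T$.

Conversely, take any solution, and let $t$ range over $[t_1,t_2]$. Define $T$ by
$2T^2/(1+T^2)=q(t_2)$. By \eqref{eq:reduced}, $T>t_2$ and
$\dot q\ge2t-(t+t^{-1})q$. Thus $te^{t^2/2}(q-q_T)$ is nondecreasing. It is
negative at $t_2$, so $q<q_T$ on $[t_1,t_2]$. Consequently $q$ takes each of its
values at a smaller $t$ than $q_T$ does. The length of the interval is
$\int t^2(1+t^2)^{-1}|dq|$, and $t^2/(1+t^2)$ is increasing. The length is
therefore at most $\int_{t_0}^TD_T\,dt$, where $q_T(t_0)=1$.
\end{proof}

Numerical evaluation of \eqref{eq:cstar} gives $c_*\approx0.055$, at
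$(t_0,T)\approx(0.38,0.74)$. The numerical value is not used in any proof.

\subsection{Strict convexity}

\begin{mylem}\label{lem:path}
For each $u\in\cU$ there is a continuous path $(u^\theta)_{0\le\theta\le1}$ in
$\cU$ with $u^0=\uo$, $u^1=u$ and $G(u^\theta)\le G(u)$ for all $\theta$.
\end{mylem}
\begin{proof}
Let $u=\uo+w$, $v=v[w]$ and $f(s):=-\log(1-\theta+\theta e^{-s})$. Then $f(0)=0$,
$0\le f'\le1$ and $f''=-f'(1-f')$. The field $w^\theta:=f'(v)w$ depends
continuously on $\theta$ and runs from $0$ to $w$. From $L_wv=-\frac12|w|^2$ we
compute
\[
 L_{w^\theta}f(v)+\tfrac12|w^\theta|^2
 =-\tfrac12f'(v)\big(1-f'(v)\big)|w+\nabla v|^2\le0 .
\]
By Proposition \ref{prop:std}(i), $v[w^\theta]\le f(v)\le v$.
\end{proof}

\begin{mythm}\label{thm:convex}
Suppose that Assumption \ref{asmp} holds, and let $d\ge1$ and $x\in\Omega$. Then
\begin{equation}\label{eq:coercive}
 \sigma\Phi^{\sigma,x}(u;\varphi,\varphi)\ge2\big(c_*-G(u)\big)
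 \|\varphi\|_{u,x}^2\qquad\text{for all }u\in\cS(c_*),\ \varphi\in\cU .
\end{equation}
For $0<c\le c_*$, the set $\cS(c)$ is an open convex neighbourhood of $\uo$, and
$\phi^{\sigma,x}$ is strictly convex on it.
\end{mythm}
\begin{proof}
Let $u=\uo+w$ and $G(u)<c'<c_*$. Condition \eqref{eq:bellman} is invariant under
translation, so it has a solution $h$ on $[G(u)-c',G(u)]$. Since $h'\ge2$, we
have $h(0)\ge2(c'-G(u))$. Write $v=v[w]$ and $M=M^\varphi$. By It\^o's formula,
the drift of $M_t^2h(v(X_t))$ is
\[
 Y:=h|\varphi|^2+2Mh'\,\varphi\cdot\nabla v
 +\tfrac12M^2\big(h''|\nabla v|^2-h'|w|^2\big).
\]
Apply \eqref{eq:bellman} with $z_1=Mw_i/\varphi_i$ and
$z_2=M\partial_iv/\varphi_i$, and multiply by $\varphi_i^2$. The resulting
inequality extends to $\varphi_i=0$ by continuity. Summing over $i$ gives
\[
 |\varphi|^2+2M\varphi\cdot(w+\nabla v)\ge Y .
\]
All functions of $X_t$ here are bounded and $\tau$ has an exponential moment, so
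the martingale terms have mean zero. As $M_0=0$ and $v(X_\tau)=0$, Lemma
\ref{lem:second} yields
\[
 \sigma\Phi^{\sigma,x}(u;\varphi,\varphi)\ge h(0)\,\EE^w_x[M_\tau^2]
 =h(0)\|\varphi\|_{u,x}^2 .
\]
Letting $c'\uparrow c_*$ proves \eqref{eq:coercive}.

Since \eqref{eq:coercive} holds for all starting points, $G$ is convex on each
segment contained in $\cS(c_*)$. Let $u_0,u_1\in\cS(c)$ and
$\bar c:=\max\{G(u_0),G(u_1)\}<c$. Take the paths of Lemma \ref{lem:path}, and let
$g(\theta)$ be the maximum of $G$ on the segment $[u_0^\theta,u_1^\theta]$. Then
$g$ is continuous and $g(0)=0$. If $g(\theta)<c_*$, convexity of $G$ on that
segment gives $g(\theta)\le\bar c$. So $g$ takes no value in $(\bar c,c_*)$, and
hence $g(1)\le\bar c$. This shows that $\cS(c)$ is convex. It is open by Lemma
\ref{lem:gap}. Strict convexity follows from \eqref{eq:coercive}, because
$\|\varphi\|_{u,x}>0$ for $\varphi\ne0$ by Proposition \ref{prop:std}(i).
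\end{proof}

The set $\cS(c_*)$ contains the zero control if
$\sigma^2\sup_yE^{0,y}[(W-\min\kappa_t)^2]<2c_*$. This follows from
$\log s\le s-1$ and from $e^{-s}\le1-s+s^2/2$ for $s\ge0$. Some restriction on
the controls is needed in Theorem \ref{thm:convex} even in one dimension.

\begin{myprop}\label{prop:d1}
If $d=1$ and $x\in\Omega$, then $\phi^{\sigma,x}$ is not convex on
$C^{1,\alpha}(\Ob)$.
\end{myprop}
\begin{proof}
Let $\Omega=(y_0,y_1)$, and let $U\ge0$ be a nonzero smooth function with compact
support in $(x,y_1)$. For $t\ge0$, the operator $L_{-tU'}$ has a scale function
with $S_t'=S_0'e^{2tU}$. The expected occupation density at $y\ge x$ of the
process started at $x$ is
\[
 \frac{2\,(S_t(x)-S_t(y_0))\,(S_t(y_1)-S_t(y))}{(S_t(y_1)-S_t(y_0))\,S_t'(y)}
 \le Ce^{-2tU(y)},
\]
where $C$ does not depend on $t$. Hence
\[
 v[-tU'](x)\le\frac{Ct^2}2\int(U')^2e^{-2tU}dy
 =\frac{Ct}4\int U''e^{-2tU}dy=o(t)\qquad(t\to\infty),
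\]
because $U''=0$ almost everywhere on $\{U=0\}$. The left side vanishes at $t=0$
and is positive at $t=1$. If it were convex, it would grow at least linearly.
\end{proof}

\section{Universality above the critical level}\label{sec:universal}

In \S\ref{ssec:trees} we prove universality for a class of control problems on
binary trees. In \S\ref{ssec:convergence} we show that one level of a tree can be
reproduced by an oscillating tilt of the potential. Iterating this step leads to
the main result, Theorem \ref{thm:universal}.

\subsection{Control problems on binary trees}\label{ssec:trees}

For $A\in\R$ let
\[
 p_\pm(A):=\tfrac12(1\pm\tanh A),\qquad I(A):=\tfrac12A\tanh A .
\]
These are the exit probabilities from $(-1,1)$ and the expected control cost of a
Brownian motion with drift $A$ started at $0$.

A \emph{tree} of depth $N$ with parameter $a\in\R^n$ is a family of affine
functions $a\mapsto A_j(a;r)$, indexed by $1\le j\le N$ and
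$r\in\{\pm1\}^{j-1}$. Its remaining costs are defined by $s_N:=0$ and
\begin{equation}\label{eq:tree}
 s_{j-1}(a;r):=I(A_j(a;r))+\sum_\pm p_\pm(A_j(a;r))\,s_j(a;r,\pm1).
\end{equation}
The real analytic function $s_0(a)$ is the \emph{value} of the tree. It is the
expectation of $\sum_jI(A_j)$ when the $j$th sign is drawn with probabilities
$p_\pm(A_j)$. A tree is \emph{$(\beta,c)$-admissible} on a compact set $Q$ if
$|A_j|<\beta$ and $s_j<c$ for all $j$, all signs and all $a\in Q$.

Adding final levels with $A_j=0$ does not change the value. Given two trees with
values $f_\pm$ and an affine function $A$, we can therefore \emph{join} them below
a new root, and obtain a tree with value $I(A)+\sum_\pm p_\pm(A)f_\pm$. Joining
with $A=0$ averages the two values and preserves admissibility. In particular we
can \emph{halve} a tree, by averaging it with the zero tree.

\begin{mylem}\label{lem:negative}
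Let $c>c_*$ and $\beta>0$. There is a tree with one parameter,
$(\beta,c)$-admissible at $0$, whose value $f$ satisfies $f''(0)<0$.
\end{mylem}
\begin{proof}
Suppose not. For $0\le s<c$ let
\[
 h(s):=\sup\{-f''(0)-2f'(0)\},
\]
where $f(t)$ ranges over the values of trees that are admissible at $t=0$ and have
$f(0)=s$. For large $N$, the tree with all $A_j$ equal to a constant $A$ such
that $NI(A)=s$ is admissible. Hence $h\ge0$. Joining $f(t)$ and $f(-t)$ with
$A(t)=t$ gives an admissible tree whose value has second derivative
$1+2f'(0)+f''(0)$ at $0$. Hence $h\le1$. Joining two copies of a tree with a small
constant $A$ adds $I(A)$ to its value. Hence $h$ is nondecreasing, and in
particular measurable.

Fix $z_1,z_2\in\R$ and a small $\delta>0$, and put
\[
 \theta:=\tanh(\delta z_1),\quad p_\pm:=p_\pm(\delta z_1),\quad
 \xi_\pm:=\pm1-\theta,\quad s^\pm:=s-I(\delta z_1)+\delta z_2\xi_\pm .
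\]
Then $\sum p_\pm\xi_\pm=0$ and $\sum p_\pm\xi_\pm^2=1-\theta^2$. Suppose that
$s^\pm\in[0,c)$, and take admissible trees with $f_\pm(0)=s^\pm$. Join the trees
with values $f_\pm((1+\delta\xi_\pm)t)$ using $A(t)=\delta(z_1+t)$. The result is
admissible at $0$, and its value satisfies $f(0)=s$. The first two derivatives of
$p_\pm(A(t))$ at $0$ are $\delta p_\pm\xi_\pm$ and
$\mp\delta^2\theta(1-\theta^2)$. Therefore
\[
 f''(0)+2f'(0)=\sum_\pm p_\pm(1+\delta\xi_\pm)^2\big(f_\pm''(0)+2f_\pm'(0)\big)
 +R_\delta,
\]
where
\begin{align*}
 R_\delta&:=\delta^2I''(\delta z_1)+2\delta I'(\delta z_1)
 +2\delta^2z_2(1-\theta^2)(1-\delta\theta)\\
 &\phantom{:}=\delta^2(1+2z_1+2z_2)+O(\delta^3).
\end{align*}
Taking suprema over $f_\pm$ gives
\begin{equation}\label{eq:dpp}
 h(s)\ge\sum_\pm p_\pm(1+\delta\xi_\pm)^2h(s^\pm)-R_\delta .
\end{equation}

Neither the coefficients in \eqref{eq:dpp} nor the shifts $s^\pm-s$ depend on
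$s$. Let $h_\rho\ge0$ be the convolution of $h$ with a smooth probability density
supported in $[-\rho,\rho]$. Then $h_\rho$ satisfies \eqref{eq:dpp} at each
$s\in(\rho,c-\rho)$ for all small $\delta$. By Taylor's formula, the sum in
\eqref{eq:dpp} for $h_\rho$ equals
\[
 h_\rho+\delta^2\big(h_\rho+2z_2h_\rho'-\tfrac12z_1^2h_\rho'
 +\tfrac12z_2^2h_\rho''\big)+O(\delta^3).
\]
Letting $\delta\to0$ shows that $h_\rho$ solves \eqref{eq:bellman} on
$(\rho,c-\rho)$. So $c-2\rho\le c_*$ for every small $\rho>0$, a contradiction.
\end{proof}

\begin{mylem}\label{lem:signs}
Let $c>c_*$, $\beta>0$ and $j\ge1$. Among the values $f$ of one-parameter trees
that are $(\beta,c)$-admissible at $0$, the derivative $f^{(j)}(0)$ takes both
positive and negative values.
\end{mylem}
\begin{proof}
For $j=2$, use $f=I$ and Lemma \ref{lem:negative}. For $j\ne2$, choose
$0<2\gamma<\min\{c,I(\beta)\}$ and $\vartheta\in\R$. Take $N$ levels with
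coefficient $t/\sqrt N$. Add a last level whose coefficient $A\ge0$ does not
depend on $t$ and satisfies
\[
 I(A)=\gamma+\gamma\cos\big(\vartheta+(r_1+\dots+r_N)/\sqrt N\big).
\]
This tree is admissible at $0$, and its value is
\[
 NI\Big(\frac t{\sqrt N}\Big)+\gamma+\gamma\operatorname{Re}\Big[
 e^{\mathrm i\vartheta}\Big(\cos\frac1{\sqrt N}
 +\mathrm i\sin\frac1{\sqrt N}\tanh\frac t{\sqrt N}\Big)^N\Big].
\]
As $N\to\infty$, the first term and the $N$th power converge to $t^2/2$ and
$e^{\mathrm it-1/2}$, locally uniformly for complex $t$. The $j$th derivative at
$0$ thus tends to $\gamma e^{-1/2}\cos(\vartheta+j\pi/2)$, whose sign can be
chosen through $\vartheta$.
\end{proof}

\begin{myprop}\label{prop:dense}
Let $Q\subset\R^n$ be a closed ball.
\begin{enumerate}
\item[(i)] Let $c>c_*$, $\beta>0$ and $l\in\mathbb N_0$. The functions
$\lambda s_0+C$, where $\lambda>0$, $C\in\R$ and $s_0$ is the value of a tree that
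is $(\beta,c)$-admissible on $Q$, are dense in $C^l(Q)$.
\item[(ii)] Every nonnegative continuous function on $Q$ is a uniform limit of
values of trees.
\end{enumerate}
\end{myprop}
\begin{proof}
(i) Averages of admissible values are admissible values, so the closure of the
set in question is a convex cone. If it is not all of $C^l(Q)$, the Hahn--Banach
theorem gives a continuous linear functional $\ell\ne0$ that is nonnegative on it.
This functional vanishes on constants. Polynomials are dense in $C^l(Q)$ and are
spanned by the powers $(\xi\cdot a)^j$, $\xi\in\R^n$. So there is a least $j\ge1$
such that $\ell((\xi\cdot a)^j)\ne0$ for some $\xi$. If $f$ is the value of a
one-parameter tree that is admissible at $0$, then $f(\delta\,\xi\cdot a)$ is the
value of a tree that is admissible on $Q$, for small $\delta>0$. Expanding in
$C^l(Q)$ gives
\[
 0\le\ell\big(f(\delta\,\xi\cdot a)\big)
 =\frac{\delta^j}{j!}f^{(j)}(0)\,\ell\big((\xi\cdot a)^j\big)+O(\delta^{j+1}).
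\]
This contradicts Lemma \ref{lem:signs}.

(ii) By Tietze's theorem, the given function has the form
$g(\tanh a_1,\dots,\tanh a_n)$ with $g\ge0$ continuous on $[-1,1]^n$. For each $i$
take $N$ levels with coefficient $a_i$, and let $\bar r_i$ be the mean of their
signs. Add a last level that does not depend on $a$ and has cost $2^jg(\bar r)$,
and then halve the tree $j$ times. The value is
$2^{-j}N\sum_iI(a_i)+\mathrm E[g(\bar r)]$, where $\bar r_i$ has mean $\tanh a_i$
and variance at most $1/N$. Choose first $N$ and then $j$ large.
\end{proof}

\subsection{Convergence lemma}\label{ssec:convergence}

For the rest of this section $d\ge2$, and $x\in\Omega$ is fixed. A function on
$\partial\Omega$ is called smooth if it is the restriction of a function in
$C^\infty(\R^d)$. Let $\omega_y$ be the law of $X_\tau$ under $\PP^0_y$, and let
$Hg(y):=\int g\,d\omega_y$.

For smooth $m$ we consider the gradient field $w=\nabla Hm\in C^{1,\alpha}(\Ob)$.
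Let $\omega^m_y$ be the law of $X_\tau$ under $\PP^w_y$, and let
$H^mg(y):=\int g\,d\omega^m_y$. Under $\PP^0_y$, the martingale
$M^w_t=Hm(X_t)-Hm(y)$ is bounded by $2\|m\|_\infty$, and Girsanov's theorem gives
\begin{equation}\label{eq:density}
 \frac{d\PP^w_y}{d\PP^0_y}=Z_m:=\exp\Big(m(X_\tau)-Hm(y)
 -\frac12\int_0^\tau|\nabla Hm|^2dt\Big)\le e^{2\|m\|_\infty}.
\end{equation}
Two immediate consequences are
\begin{equation}\label{eq:exitlaws}
 \omega^m_y\le e^{2\|m\|_\infty}\omega_y,\qquad
 \omega^{-m}_y=e^{-2(m-Hm(y))}\,\omega^m_y .
\end{equation}
For $s\in C(\partial\Omega)$ define
\[
 \cV(m,s):=H^m\big(s+\tfrac12m\big)-\tfrac12Hm .
\]
Since $L_wHm=|w|^2$, we have $\cV(m,0)=v[\nabla Hm]$. Thus $\cV(m,s)$ is the
excess cost with an additional terminal cost $s$.

The map $\cV$, with values in $C(\Ob)$, is Lipschitz on bounded sets with respect
to the supremum norms of $m$ and $s$. Indeed, the exponents in \eqref{eq:density}
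are bounded above, and the Cauchy--Schwarz inequality and the It\^o isometry give
\[
 \EE^0_y\int_0^\tau\big||\nabla Hm|^2-|\nabla Hm'|^2\big|\,dt
 \le4\|m-m'\|_\infty\|m+m'\|_\infty .
\]

\begin{mylem}\label{lem:oscillation}
There are smooth functions $\rho_k:\partial\Omega\to[-1,1]$ such that, for every
finite measure $\nu\ll\omega_x$ and every
$\Gamma\in C(\partial\Omega\times[-1,1])$,
\[
 \int\Gamma(\cdot,\rho_k)\,d\nu\to
 \frac12\int\big(\Gamma(\cdot,1)+\Gamma(\cdot,-1)\big)d\nu .
\]
\end{mylem}
\begin{proof}
For $d\ge2$, Brownian motion does not hit a given point other than its starting
point. By Girsanov's theorem, $\omega_x$ has no atoms. Partition $\partial\Omega$
into finitely many Borel sets of diameter less than $1/k$, and split each into two
parts of equal $\omega_x$-measure. Let $\rho_k$ be a smooth function with values
in $[-1,1]$ that is within $1/k$, in $L^1(\omega_x)$, of the function equal to $1$
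on the first parts and $-1$ on the second. Then $\rho_k\to0$ weak-$*$ in
$L^\infty(\omega_x)$, and $|\rho_k|\to1$ in measure. The claim follows, since
$\Gamma(\cdot,\rho_k)-\sum_\pm\frac12(1\pm\rho_k)\Gamma(\cdot,\pm1)$ is bounded
and tends to $0$ in measure.
\end{proof}

\begin{mylem}\label{lem:step}
Let $m$ and $A$ be smooth functions on $\partial\Omega$, let
$S\in C(\partial\Omega\times[-1,1])$, and put
\[
 s:=I(A)+\sum_\pm p_\pm(A)S(\cdot,\pm1),\qquad m_k:=m+A\rho_k,\qquad
 \cV_k:=\cV\big(m_k,S(\cdot,\rho_k)\big).
\]
Then $Hm_k\to Hm$ and $\cV_k\to\cV(m,s)$ locally uniformly in $\Omega$, and
\begin{equation}\label{eq:stepbound}
 \limsup_{k\to\infty}\max_{\Ob}\cV_k\le
 \max\Big\{\max_{\Ob}\cV(m,s),\ \max S+\|A\|_\infty\Big\}.
\end{equation}
\end{mylem}
\begin{proof}
By Lemma \ref{lem:oscillation}, $Hm_k\to Hm$ pointwise in $\Omega$. By the
interior estimate, the convergence holds in $C^1_{\mathrm{loc}}$.

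\emph{Step 1: the exit point.} For $g\in C(\partial\Omega)$, the first part of
\eqref{eq:exitlaws} gives
\begin{equation}\label{eq:boundary}
 |H^{m_k}g(y)-Hg(y)|\le C\int|g-Hg(y)|\,d\omega_y
 \le C\big(H(g^2)(y)-Hg(y)^2\big)^{1/2},
\end{equation}
with $C$ independent of $k$. The right side tends to $0$ as
$y\to\partial\Omega$. Together with the interior estimate, this shows that
$(H^{m_k}g)$ is precompact in $C(\Ob)$. Every limit solves the Dirichlet problem
for $L_{\nabla Hm}$ with boundary values $g$, and so equals $H^mg$. Hence
$\omega^{m_k}_y\to\omega^m_y$ weakly. In the same way,
$\omega^{-m_k}_y\to\omega^{-m}_y$.

\emph{Step 2: the sign.} Fix $y\in\Omega$, and consider a weak limit point of the
images of $\omega^{m_k}_y$ under $y'\mapsto(y',\rho_k(y'))$. By
\eqref{eq:exitlaws} and Lemma \ref{lem:oscillation}, it is concentrated on
$\partial\Omega\times\{\pm1\}$. Let $\nu_\pm$ be its two parts, viewed as measures
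on $\partial\Omega$. Step 1 gives the first of the identities
\[
 \nu_++\nu_-=\omega^m_y,\qquad e^{-2A}\nu_++e^{2A}\nu_-=\omega^m_y .
\]
For the second, pass to the limit in
$\omega^{-m_k}_y=e^{-2(m+A\rho_k-Hm_k(y))}\omega^{m_k}_y$ and compare with
\eqref{eq:exitlaws}. On $\{A\ne0\}$, the two identities imply
$\nu_\pm=p_\pm(A)\,\omega^m_y$.

It remains to treat $\{A=0\}$. By Fatou's lemma, almost surely
$\liminf_k\int_0^\tau|\nabla Hm_k|^2dt\ge\int_0^\tau|\nabla Hm|^2dt$. The bounded
random variables $(Z_{m_k}-e^{(A\rho_k)(X_\tau)}Z_m)^+$ therefore tend to $0$.
Lemma \ref{lem:oscillation}, applied to $\omega^m_y$, now gives
$\nu_\pm\le\frac12e^{\pm A}\omega^m_y$. Since $\nu_++\nu_-=\omega^m_y$, we obtain
$\nu_\pm=\frac12\omega^m_y$ on $\{A=0\}$. Thus $\nu_\pm=p_\pm(A)\,\omega^m_y$
everywhere, for every limit point.

\emph{Step 3: conclusion.} We have $\sum_\pm p_\pm(A)(\pm A/2)=I(A)$, so Step 2
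gives $\cV_k(y)\to\cV(m,s)(y)$. By the interior estimate, the convergence is
locally uniform. Finally,
\[
 \cV_k\le\max S+\|A\|_\infty+\tfrac12(H^{m_k}m-Hm).
\]
By \eqref{eq:boundary}, the last term is small near $\partial\Omega$, uniformly in
$k$. This proves \eqref{eq:stepbound}.
\end{proof}

\subsection{Realisation of trees by gradient controls}

\begin{myprop}\label{prop:realise}
Let a tree with value $s_0$ be $(\beta,c)$-admissible on a compact set
$Q\subset\R^n$. There is a sequence of affine maps $a\mapsto m^a_k$, whose
coefficients are smooth functions on $\partial\Omega$ bounded uniformly in $k$,
such that $w^a_k:=\nabla Hm^a_k$ has the following properties.
\begin{enumerate}
\item[(i)] $G(\uo+w^a_k)<c+\beta$ for all $a\in Q$ and all $k$.
\item[(ii)] $Hm^a_k(y)\to0$ and $v[w^a_k](y)\to s_0(a)$, uniformly for $a\in Q$
and $y$ in compact subsets of $\Omega$.
\item[(iii)] If $Q$ is a ball, then $a\mapsto v[w^a_k](x)$ converges to $s_0$ in
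$C^l(Q)$ for every $l$.
\end{enumerate}
If the $A_j$ are linear in $a$, then so are the $m^a_k$.
\end{myprop}
\begin{proof}
The functions $\rho_k$ also take values other than $\pm1$, so we first extend the
tree. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and
$\chi=1$ on $[1,\infty)$. For $r\in[-1,1]^{j-1}$ put
\[
 A_j(a;r):=\chi\big((N+1)\,r_1^2\cdots r_{j-1}^2-j\big)\,
 A_j(a;\operatorname{sgn}r).
\]
This agrees with the given coefficient at the vertices. It is smooth, because it
vanishes near the hyperplanes $r_i=0$. Define $s_j(a;r)$ for $r\in[-1,1]^j$ by
\eqref{eq:tree}; the value $s_0$ is unchanged.

The number $s_j(a;r)$ is the value of the subtree below $\operatorname{sgn}r$,
with level $i>j$ multiplied by $\chi((N+1)r_1^2\cdots r_j^2-i)$. As $i$ increases,
these factors consist of ones, then at most one number in $(0,1)$, and then zeros.
So the subtree is truncated, and its last remaining level is scaled down. The law
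of the signs before that level is unchanged, and $I(A)\ge0$ increases with $|A|$.
Hence $s_j(a;r)\le s_j(a;\operatorname{sgn}r)$. The bounds $|A_j|<\beta$ and
$s_j<c$ thus hold on the whole cubes.

For indices $k_1,\dots,k_N$ define functions on $\partial\Omega$ by
\[
 m_{(j)}^a:=\sum_{i\le j}A_i(a;\rho_{k_1},\dots,\rho_{k_{i-1}})\,\rho_{k_i},
 \qquad s^a_{(j)}:=s_j(a;\rho_{k_1},\dots,\rho_{k_j}).
\]
The function $\cV(m^a_{(j)},s^a_{(j)})$ is the constant $s_0(a)$ for $j=0$, and
it is $v[\nabla Hm^a_{(N)}]$ for $j=N$. For fixed $k_1,\dots,k_{j-1}$, the
passage from $j-1$ to $j$ is the situation of Lemma \ref{lem:step}, with $k=k_j$.
The conclusions of that lemma hold uniformly in $a\in Q$, since the Lipschitz
property of $\cV$ gives equicontinuity in $a$.

Now choose $k_1,\dots,k_N$ large, one after another. At each step we can keep
$\cV(m^a_{(j)},s^a_{(j)})<c+\beta$ on $Q\times\Ob$, by \eqref{eq:stepbound}. At
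the same time we can make the changes in this function and in $Hm^a_{(j)}$ as
small as we wish on a given compact subset of $\Omega$. Taking $m^a_{(N)}$ for an
exhausting sequence of compact sets and for tolerances tending to $0$, we obtain
(i) and (ii). The coefficients of $m^a_{(N)}$ are bounded in terms of the tree
alone, and linearity in $a$ is preserved.

For (iii), write $M=M^{w^a_k}$. By \eqref{eq:density},
\[
 v[w^a_k](x)=\tfrac12\EE^0_x\big[M_\tau\exp\big(M_\tau-\tfrac12\langle
 M\rangle_\tau\big)\big].
\]
Here $M_\tau$ is affine in $a$ with uniformly bounded coefficients. The variable
$\langle M\rangle_\tau\ge0$ is a quadratic polynomial in $a$, and all moments of
its coefficients are bounded uniformly in $k$ by the Burkholder--Davis--Gundy
inequalities. Therefore every derivative in $a$ is bounded on $Q$ uniformly in
$k$, and (iii) follows from (ii) and the Arzel\`a--Ascoli theorem.
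\end{proof}

\begin{mythm}\label{thm:universal}
Suppose that Assumption \ref{asmp} holds and that $d\ge2$. Let $x\in\Omega$, let
$Q\subset\R^n$ be a closed ball, and let $\eta>0$. For
$b_0,\dots,b_n\in C^{2,\alpha}(\Ob)$ write
$u^a:=\nabla b_0+\sum_{i=1}^na_i\nabla b_i$.
\begin{enumerate}
\item[(i)] Let $c>c_*$, $l\in\mathbb N_0$ and $f\in C^l(Q)$. There are
$b_0,\dots,b_n$, $\lambda>0$ and $C\in\R$ such that $u^a\in\cS(c)$ and
$\phi^{\sigma,x}(u^a)<F(\sigma,x)+\eta$ for all $a\in Q$, and
\[
 \big\|a\mapsto\lambda\,\phi^{\sigma,x}(u^a)+C-f(a)\big\|_{C^l(Q)}<\eta .
\]
\item[(ii)] If the gap is not restricted, no rescaling is needed: for every
continuous $f\ge F(\sigma,x)$ on $Q$, there are $b_0,\dots,b_n$ with
$|\phi^{\sigma,x}(u^a)-f(a)|<\eta$ for all $a\in Q$.
\end{enumerate}
\end{mythm}
\begin{proof}
(i) Choose $c'>c_*$ and $\beta>0$ with $c'+\beta<c$. Proposition
\ref{prop:dense}(i) gives a $(\beta,c')$-admissible tree with
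$\|\lambda's_0+C'-f\|_{C^l(Q)}<\eta$. Halving the tree and doubling $\lambda'$
sufficiently often, we may assume that $s_0<\sigma\eta$ on $Q$. Apply Proposition
\ref{prop:realise}, and put
\[
 u^a:=\uo+w^a_k=\nabla(-\sigma F+Hm^a_k).
\]
This family has the required form and lies in $\cS(c)$ for $a\in Q$. Since
$\phi^{\sigma,x}(u^a)=F(\sigma,x)+\sigma^{-1}v[w^a_k](x)$, the remaining claims
hold for large $k$.

(ii) Apply Proposition \ref{prop:dense}(ii) to $\sigma(f-F(\sigma,x))$. Every tree
is admissible on $Q$ for large $\beta$ and $c$, so Proposition \ref{prop:realise}
applies again.
\end{proof}

\begin{mycor}\label{cor:sharp}
Suppose that Assumption \ref{asmp} holds, and let $x\in\Omega$. If $d\ge2$, then
$\phi^{\sigma,x}$ is convex on every segment contained in $\cS(c)$ if and only if
$c\le c_*$. In no dimension is $\phi^{\sigma,x}$ convex on
$C^{1,\alpha}(\Ob;\R^d)$.
\end{mycor}
\begin{proof}
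Combine Theorem \ref{thm:convex}, Proposition \ref{prop:d1}, and Theorem
\ref{thm:universal}(i) with $n=1$ and $f(a)=-a^2$.
\end{proof}

\section{Restriction to a finite-dimensional subspace}\label{sec:subspace}

The method of \cite{HS} uses linear rather than affine families. For linearly
independent $\varphi_1,\dots,\varphi_n\in\cU$, we now write
$u^a:=\sum_ia_i\varphi_i$ and
$\widehat\phi^{\sigma,x}(a):=\phi^{\sigma,x}(u^a)$. The method is a
discretisation of the flow
\begin{equation}\label{eq:flow}
 \dot a=-\nabla\widehat\phi^{\sigma,x}(a).
\end{equation}
We show that $c_*$ is also the critical level for uniqueness of local minimisers
in this setting. In a linear family the coefficient of $\uo$ varies too, so we
need to know that the controls of \S\ref{sec:universal} decouple from small
bounded perturbations.

\begin{mylem}\label{lem:additive}
There is $\delta_0>0$ with the following property. Let $m_k$ be smooth and
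uniformly bounded, and let $w_k:=\nabla Hm_k$. Suppose that $Hm_k$ tends to $0$
and $v[w_k]$ tends to a constant, locally uniformly in $\Omega$. If
$\|\zeta_k\|_\infty\le\delta_0$, then
\[
 v[\zeta_k+w_k]-v[\zeta_k]-v[w_k]\to0\qquad\text{uniformly on }\Ob .
\]
\end{mylem}
\begin{proof}
Choose $\delta_0$ so that $\sup_y\EE^0_y[e^{6\delta_0^2\tau}]<\infty$, and so
that $\|\nabla v[\zeta]\|_\infty\le1$ whenever $\|\zeta\|_\infty\le\delta_0$.
Below, $C$ does not depend on $k$ or $y$. By Lemma \ref{lem:gap}, the difference
in question equals $\EE^{\zeta_k+w_k}_y\int_0^\tau g_k\,dt$, where
\[
 g_k:=w_k\cdot(\zeta_k+\nabla v[\zeta_k])+\zeta_k\cdot\nabla v[w_k].
\]
The functions $f_k:=H^{m_k}m_k=2v[w_k]+Hm_k$ are uniformly bounded, satisfy
$L_{w_k}f_k=0$, and tend to a constant locally uniformly. We have
$|g_k|\le C(|w_k|+|\nabla f_k|)$, so $g_k\to0$ locally uniformly by the interior
estimate. Moreover $\EE^{w_k}_y\int_0^\tau|g_k|^2dt\le C$. This is because
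$\EE^{w_k}_y\int_0^\tau|w_k|^2dt=2v[w_k](y)$ is bounded, and $f_k(X_t)$ is a
bounded $\PP^{w_k}_y$-martingale. For compact $\Omega'\subset\Omega$, the
Cauchy--Schwarz inequality and \eqref{eq:density} give
\[
 \gamma_k:=\sup_y\EE^{w_k}_y\int_0^\tau|g_k|\,dt\le
 C\|g_k\|_{L^\infty(\Omega')}
 +C\Big(\sup_y\EE^0_y\int_0^\tau\mathbf 1_{\Omega\setminus\Omega'}\,dt\Big)^{1/2}.
\]
The last supremum is at most $C|\Omega\setminus\Omega'|^{1/p}$ by Proposition
\ref{prop:std}(i). Hence $\gamma_k\to0$. By the Markov property,
$\EE^{w_k}_y(\int_0^\tau|g_k|\,dt)^2\le2\gamma_k^2$.

The density of $\PP^{\zeta_k+w_k}_y$ with respect to $\PP^{w_k}_y$ is the
stochastic exponential $\mathcal E(M)_\tau$ of $M=M^{\zeta_k}$. Since
$\mathcal E(M)^2=\mathcal E(4M)^{1/2}e^{3\langle M\rangle}$, its second moment is
at most $(\EE^{w_k}_y[e^{6\delta_0^2\tau}])^{1/2}$, which is bounded by
\eqref{eq:density}. The Cauchy--Schwarz inequality completes the proof.
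\end{proof}

\begin{mythm}\label{thm:subspace}
Suppose that Assumption \ref{asmp} holds, and let $x\in\Omega$.
\begin{enumerate}
\item[(i)] For any linearly independent $\varphi_1,\dots,\varphi_n\in\cU$, the set
$\{a:u^a\in\cS(c_*)\}$ is convex and contains at most one critical point of
$\widehat\phi^{\sigma,x}$. Such a point minimises $\widehat\phi^{\sigma,x}$ over
this set.
\item[(ii)] Let $d\ge2$, $\uo\not\equiv0$, $c>c_*$ and $J\in\mathbb N$. There are
linearly independent gradient fields $\varphi_1,\varphi_2\in C^{1,\alpha}(\Ob;\R^d)$
and disjoint closed rectangles $R_1,\dots,R_J\subset\{a\in\R^2:u^a\in\cS(c)\}$
such that
\begin{equation}\label{eq:wells}
 \min_{R_i}\widehat\phi^{\sigma,x}<\min_{\partial R_i}\widehat\phi^{\sigma,x}
 \qquad(1\le i\le J),
\end{equation}
and the minima on the left are pairwise different. In particular, each $R_i$
contains a local minimiser, as well as a nonempty open set of initial conditions
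for which the flow \eqref{eq:flow} never leaves $R_i$.
\end{enumerate}
\end{mythm}
\begin{proof}
Part (i) follows from Theorem \ref{thm:convex}. For (ii), choose $c'>c_*$ and
$\beta>0$ with $c'+\beta<c$. By Proposition \ref{prop:dense}(i), there is a tree,
$(\beta,c')$-admissible on $[-1,1]$, whose value $f$ has $J$ wells of different
depths. That is, there are disjoint closed intervals $\Lambda_i\subset[-1,1]$ such
that the numbers $\min_{\Lambda_i}f$ are distinct and
$\min_{\Lambda_i}f<\min_{\partial\Lambda_i}f$.

Replace each coefficient $A+A't$ of this tree by $Aa_1+A'a_2$. We obtain a tree
that is linear in $a\in\R^2$, with a value $s_0$ satisfying $s_0(1,\cdot)=f$. Put
$Q:=[1-\delta,1+\delta]\times[-1,1]$ and $R_i:=[1-\delta,1+\delta]\times\Lambda_i$.
Choose $\delta>0$ so small that
\begin{itemize}
\item the new tree is $(\beta,c')$-admissible on $Q$;
\item $s_0>\min_{\Lambda_i}f$ on $[1-\delta,1+\delta]\times\partial\Lambda_i$, and
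the intervals $[\min_{R_i}s_0,\min_{\Lambda_i}f]$ are disjoint;
\item $\delta\|\uo\|_\infty\le\delta_0$, and $G(a_1\uo)<c-c'-\beta$ for
$|a_1-1|\le\delta$.
\end{itemize}
The function $g(a_1):=v[(a_1-1)\uo](x)$ vanishes at $a_1=1$, and it is positive
elsewhere because $\uo\not\equiv0$. Halve the tree until
$\max f<\min_\pm g(1\pm\delta)$. This preserves the properties above. The minimum
of $g(a_1)+s_0(a)$ over $R_i$ now lies in $[\min_{R_i}s_0,\min_{\Lambda_i}f]$,
while $g+s_0>\min_{\Lambda_i}f$ on $\partial R_i$.

Apply Proposition \ref{prop:realise} on $Q$, and put $u^a_k:=a_1\uo+w^a_k$. This
is a linear family of $C^{1,\alpha}$ gradient fields. Lemma \ref{lem:additive},
applied along arbitrary convergent sequences of parameters, shows that
\[
 v[u^a_k-\uo]-v[(a_1-1)\uo]-v[w^a_k]\to0\qquad\text{uniformly on }Q\times\Ob .
\]
It follows that $u^a_k\in\cS(c)$ for all $a\in Q$ when $k$ is large, and that
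$\sigma(\phi^{\sigma,x}(u^a_k)-F(\sigma,x))\to g(a_1)+s_0(a)$ uniformly on $Q$.
So for large $k$, \eqref{eq:wells} holds and the minima are different. The two
fields are independent, since otherwise $\widehat\phi^{\sigma,x}$ would be
constant along parallel lines, contrary to \eqref{eq:wells}. The last claim holds
because $\widehat\phi^{\sigma,x}$ does not increase along \eqref{eq:flow}.
\end{proof}

\section{Conclusion}

Under Assumption \ref{asmp}, the control functional is strictly convex on the
convex set of bounded feedback controls with gap less than $c_*$. For $d\ge2$ this
level is optimal for every control problem. Above it, the rescaled
finite-dimensional restrictions of the functional approximate arbitrary smooth
functions, and a small excess cost at the one starting point of interest does not
prevent this. The basis functions we construct oscillate rapidly near the
boundary, so our results do not say that a particular basis used in practice has
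spurious minimisers. They do show that, for $d\ge2$ and $\uo\not\equiv0$, a
guarantee of global convergence for gradient descent needs assumptions on the
basis or on the initial control. The critical level for $d=1$ remains to be
determined.

\end{document}
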